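\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{RegimeCURL: Efficient Non-stationary Concave Utility\\ Reinforcement Learning without a Variation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online Concave Utility Reinforcement Learning (CURL) in episodic Markov decision processes driven by an observed external noise, when an adversary picks both the objective and the law of the noise. Known polynomial-time guarantees for this model pay for the variation of the transitions, and are void as soon as two laws alternate. We show that an efficient learner need only pay for the \emph{effective number of regimes} $\K$. This quantity ignores the order of the episodes, and exceeds neither the number of distinct laws nor their total variation $\Delta^h$. When each law is revealed after its episode, our algorithm has regret $\tilde O(\sqrt{\K T})$ against all controllers with a given finite memory, together with a dynamic regret bound. Its running time is polynomial in every parameter, including the number of regimes, and the noise may be any hidden Markov process. The same guarantee is NP-hard for policies that ignore the noise. For linear losses and unknown product laws, a number of trajectories per episode that does not depend on $T$ gives the same rate, and a single trajectory gives $\tilde O(\sqrt{\K T}+\Delta^h)$. Under noisy parity assumptions, both rates are optimal among polynomial-time learners, even against a fixed Markov policy, where exponential time achieves $\tilde O(\sqrt T)$.
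\end{abstract}

\section{Introduction}

An agent acts for $N$ steps in a Markov decision process (MDP) with finite state and action spaces $\X$ and $\A$. Its state obeys
\begin{equation}\label{eq:dyn}
x_n=g_n(x_{n-1},a_{n-1},\varepsilon_n),\qquad n\in[N]:=\{1,\dots,N\},
\end{equation}
where the maps $g_n$ describe the physics of the system and $\varepsilon_{1:N}\sim h$ is an observed external noise, such as a demand or a stream of job arrivals. A policy $\pi$ induces a sequence of state-action distributions $\mu^{\pi,h}$. The goal of CURL is to minimize a convex function $F(\mu^{\pi,h})$, and linear $F$ gives ordinary reinforcement learning (RL).

Moreno, Br\'eg\`ere, Gaillard and Oudjane \cite{metacurl} introduced the non-stationary version of this problem, in which $F^t$ and $h^t$ change over $T$ episodes. Their algorithm, MetaCURL, has dynamic regret $\tilde O\big(\sqrt{\Delta^{\pi^*}T}+\min\{\sqrt{\Delta^p_\infty T},T^{2/3}(\Delta^p)^{1/3}\}\big)$. Here $\Delta^p_\infty$ and $\Delta^p$ are the number and the total size of the changes of the transitions, and $\Delta^{\pi^*}$ is the variation of the comparator. They close by asking how far computational efficiency can be reconciled with non-stationarity, adversarial losses and exploration.

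Bounds of this type say nothing about a common situation. In energy management, one of the applications of \cite{metacurl}, an episode is a day and the demand may follow a different law every day. Even if there are only two kinds of days, $\Delta^p$ is then linear in $T$. For linear losses the obstacle is purely computational. Exponential weights over all Markov policies has regret $\tilde O(\sqrt T)$ under arbitrary changes, but matching it efficiently is as hard as learning noisy parities \cite{ay}. In general MDPs the problem remains NP-hard when the adversary draws from a known list of polynomially many regimes \cite{lwj}. We therefore ask: \emph{in the model~\eqref{eq:dyn}, what does non-stationarity cost a polynomial-time learner?}

\textbf{High-level idea.} The cost is governed by
\begin{equation}\label{eq:K}
\K:=\frac1T\bigg(\sum_{w}\Big(\sum_{t=1}^T h^t(w)^2\Big)^{1/2}\bigg)^2,
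\end{equation}
where $w$ ranges over noise paths. If the policy may depend on the past noise, a change of the law $h^t$ becomes a change of the loss on a fixed tree of noise histories. Regret matching on this tree has regret of order $\sqrt{\K T}$, but the tree is exponentially large. We observe that the analysis only evaluates the table of regrets against two kinds of test functions: those computed by a small automaton, and a rescaled copy of the table itself. In each episode we replace the update by a small circuit that these tests cannot tell from it. The circuit may be far from the update in norm, and yet the regret bound is preserved.

\begin{table}[t]
\centering\small
\caption{Guarantees in the model~\eqref{eq:dyn}, with noise alphabet $\cE$. Following \cite{metacurl}, $D_T(\Delta_\infty,\Delta):=\min\{\sqrt{\Delta_\infty T},T^{2/3}\Delta^{1/3}\}$. In our bounds, $\Delta^{\pi^*}\K$ may be replaced by $\Delta^{\pi^*}+\Delta^h$ if this is smaller.}\label{tab}
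\begin{tabular}{lllll}
\toprule
Result & Regret in $\tilde O$ & Losses & Feedback & Time\\
\midrule
MetaCURL \cite{metacurl} & $\sqrt{\Delta^{\pi^*}T}+D_T(\Delta^p_\infty,\Delta^p)$ & convex & one path & poly.\\
Exp.\ weights, as in \cite{ay} & $\sqrt T$ (fixed Markov policy) & linear & one path & exp.\\
\midrule
Thm.~\ref{thm:main} & $\sqrt{\Delta^{\pi^*}\K T}$ & convex & law $h^t$ & poly.\\
Thm.~\ref{thm:sample}(a) & $\sqrt{\Delta^{\pi^*}\K T}$ & linear & $N|\cE|$ paths & poly.\\
Thm.~\ref{thm:sample}(a) & $\sqrt{\Delta^{\pi^*}\K T}+\Delta^h$ & linear & one path & poly.\\
Thm.~\ref{thm:sample}(b) & $\sqrt{\Delta^{\pi^*}\K T}+D_T(\Delta^h_\infty/M,\Delta^h/M)$ & convex & $M$ paths & poly.\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Comparisons.} Table~\ref{tab} lists our bounds. The guarantees of non-stationary RL \cite{master} and of corruption-robust RL \cite{corrupt}, like those of MetaCURL, are linear in $T$ when two kernels alternate. Two works are closer to ours. Liu, Wang and Jin \cite{lwj} obtain a regret with leading order $\sqrt{KT}$ against $K$ regimes revealed after each episode. Their algorithm enumerates a net of mixtures of regimes, whose size is exponential in $K$. Schlisselberg, Lancewicki and Mansour \cite{slm} allow arbitrary changes at $\Lambda$ steps of each episode, with time and regret exponential in $\Lambda$; see \cite{wang} for the fully adversarial case. Their conditioned occupancy measure is the analogue of our factorization~\eqref{eq:factor}. These papers do not assume that a noise is observed, so their models are more general than~\eqref{eq:dyn}. Our results show what the assumption buys. It served in \cite{metacurl} to avoid exploration, and it turns out to remove an NP-hardness barrier as well.

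\textbf{Other related works.} Online CURL with stationary transitions is treated in \cite{greedy,ocurl}, and MDPs with stationary exogenous inputs in \cite{sinclair,wan}. Policies that read past disturbances are the basis of non-stochastic linear control \cite{agarwal}, where stability makes a short window sufficient. We assume no stability or mixing. Optimizing a Markov policy over several models is NP-hard \cite{steimle}, and quasi-polynomial planners for hidden dynamics are known under observability or separation conditions \cite{gmr,chen}. Our black-box algorithm builds on counterfactual regret minimization \cite{cfr} and regret matching$^+$ \cite{hart,tammelin}. Storing regrets in a function approximator was proposed in \cite{rcfr,deepcfr}, with bounds that depend on the regression error. We need no assumption on that error.

\textbf{Contributions.}
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=12pt]
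\item We give a fully polynomial algorithm, RegimeCURL, whose regret depends on the noise laws only through $\K$ (Thm.~\ref{thm:main}). It needs no knowledge of $\K$, of the list of regimes, or of the regime of the coming episode. To our knowledge, no algorithm was known with both time and regret polynomial in the number of freely alternating regimes and regret sublinear in $T$.
\item We extend it to unknown laws (Thm.~\ref{thm:sample}) and to unknown maps $g_n$ (Cor.~\ref{cor:g}). We also obtain a polynomial-time robust planner that matches the best finite-memory controller under hidden Markov noise (Cor.~\ref{cor:plan}).
\item We prove lower bounds (Thm.~\ref{thm:lower}) that match the first three of our rates in Table~\ref{tab} for a fixed comparator. Against Markov policies they rest on noisy parity assumptions. Against controllers with enough memory, the bound $\sqrt{\K T}$ is unconditional and holds for every sequence of laws.
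\end{itemize}

\textbf{Notations.} We set $D:=|\X||\A|$. For $v=(v_n)_{n\in[N]}$ with $v_n\in\mathbb R^{\X\times\A}$, let $\|v\|_{\infty,1}:=\max_n\|v_n\|_1$ and $\|v\|_{1,\infty}:=\sum_n\|v_n\|_\infty$. The inner product and norm of $L^2(h)$ are $\langle\cdot,\cdot\rangle_h$ and $\|\cdot\|_h$. We use $0/0=0$. The symbol $\tilde O$ hides a fixed polynomial in $N,|\X|,|\A|,|\cE|$ and $\log T$.

\section{General framework: CURL under adversarial noise laws}\label{sec:frame}

\textbf{Dynamics hypothesis.} An episode starts from $(x_0,a_0)\sim\mu_0$ and follows~\eqref{eq:dyn}, with $\mu_0$ and the $g_n$ known. The noise takes values in a finite set $\cE$. It is independent of $(x_0,a_0)$ and of the agent's randomization. For $w\in\cE^n$ we write $h(w):=\mathbb P(\varepsilon_{1:n}=w)$.

The law $h$ may be a product law, as in \cite{metacurl}, or any hidden Markov law. It is specified by a recursion
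\begin{equation}\label{eq:hmm}
(z_n,\varepsilon_n)=\tau_n(z_{n-1},\xi_n),
\end{equation}
where $z_0$ is fixed, $z_n$ lies in a finite set $\mathcal Z$, and the seeds $\xi_n\sim q_n$ are independent and lie in a finite set $\Xi$. Inverse transform sampling puts every hidden Markov model in this form with $|\Xi|\le|\mathcal Z|^2|\cE|$. The forward algorithm computes $h(w)$ and samples a continuation of $w$ in polynomial time.

\textbf{Policies and comparators.} As in the protocol of \cite{metacurl}, $\varepsilon_n$ is observed before $a_n$ is chosen. Our \emph{policies} use this observation and draw $a_n\sim\pi_n(\cdot|x_n,\varepsilon_{1:n})$. The comparators form the class $\Pi_W$ of \emph{controllers with $W$ memory states}. Such a controller starts with $\mathsf m_0=1$ and draws $(a_n,\mathsf m_n)\in\A\times[W]$ from $\pi_n(\cdot|x_n,\mathsf m_{n-1},\varepsilon_n)$. All Markov policies belong to $\Pi_1$.

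For a policy or a controller $\pi$, let $b^\pi_n(x,a|w)$ be the probability that $(x_n,a_n)=(x,a)$ when $\pi$ is run on the fixed input $w\in\cE^n$. It does not depend on $h$, and
\begin{equation}\label{eq:factor}
\mu^{\pi,h}_n(x,a)=\sum_{w\in\cE^n}h(w)\,b^\pi_n(x,a|w),\qquad\text{so that}\qquad \|\mu^{\pi,h}-\mu^{\pi,h'}\|_{\infty,1}\le\|h-h'\|_1 .
\end{equation}

\textbf{Online CURL.} In episode $t$ the learner commits to a policy $\pi^t$ and suffers $F^t(\mu^{\pi^t,h^t})$. The function $F^t$ is convex on the set of sequences of $N$ distributions on $\X\times\A$. After the episode, the learner can query at any point its value and a subgradient $\ell$. We normalize the Lipschitz constant by assuming $\|\ell\|_{1,\infty}\le1$. There are two feedback models for the noise.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=12pt]
\item \emph{Revealed laws.} The law $h^t$ is given after episode $t$, as in \cite{ay,lwj}. This idealizes the observation of a large population. The adversary may be adaptive and may see $\pi^t$.
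\item \emph{$M$ paths.} The learner only sees the independent noise paths of $M$ agents. Here the adversary is oblivious and the $h^t=\bigotimes_nh^t_n$ are product laws. The case $M=1$ is the feedback of \cite{metacurl}.
\end{itemize}
The dynamic regret on an interval $I$ against controllers $(\pi^{t,*})_t$ is
\[
R_I:=\sum_{t\in I}\big[F^t(\mu^{\pi^t,h^t})-F^t(\mu^{\pi^{t,*},h^t})\big].
\]
\emph{Polynomial time} means polynomial in $N,|\X|,|\A|,|\cE|,|\mathcal Z|,|\Xi|,W,T$ and the inverse failure probability, including the time needed to execute the policies. We count arithmetic operations and treat square roots and symmetric eigendecompositions as exact. No eigenvalue gap is used.

\textbf{Non-stationarity measures.} Let
\[
\Delta^h_t:=\|h^t-h^{t+1}\|_1,\qquad \Delta^{\pi^*}_t:=\max_{n,x,\mathsf m,e}\|\pi^{t,*}_n(\cdot|x,\mathsf m,e)-\pi^{t+1,*}_n(\cdot|x,\mathsf m,e)\|_1 .
\]
For either superscript, put $\Delta:=1+\sum_{t<T}\Delta_t$ and $\Delta_{[s,s']}:=\sum_{t=s}^{s'-1}\Delta_t$. Let $\Delta^h_\infty:=1+\sum_{t<T}\one\{h^t\ne h^{t+1}\}$. For product laws, the kernel variation of \cite{metacurl} satisfies $\Delta^p\le\Delta^h$. Conversely, if for each $n$ some map $g_n(x,a,\cdot)$ is injective, then $\Delta^h\le N\Delta^p$ and $\Delta^h_\infty=\Delta^p_\infty$. For any set $I$ of episodes, define
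\[
S_I=S_I(h):=\sum_{w\in\cE^N}\Big(\sum_{t\in I}h^t(w)^2\Big)^{1/2},\qquad\text{so that}\qquad S_{[T]}=\sqrt{\K T}.
\]
The number $\log\K$ is Sibson's information of order two \cite{sibson} between a uniformly drawn episode and its noise path. The following properties are proved in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:K}
\begin{enumerate}[label=(\roman*),noitemsep]
\item For every interval $I$, $\sqrt{|I|}\le S_I\le\sqrt{|I|(1+\Delta^h_I)}$. Hence $1\le\K\le\Delta^h$.
\item $\K\le\dim\operatorname{span}\{h^1,\dots,h^T\}$, which is at most the number of distinct laws.
\item $\K\le\max_t\sum_wh^t(w)^2/\nu(w)$ for every positive probability vector $\nu$ on $\cE^N$.
\item $S_I(h')\le S_I(h)+\sum_{t\in I}\|h'^t-h^t\|_1$ for any two sequences of laws.
\item If $I_1,\dots,I_m$ partition $I$, then $\sum_iS_{I_i}\le\sqrt m\,S_I$.
\end{enumerate}
\end{proposition}

In each of the following examples $\Delta^h$ can be linear in $T$.
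\begin{itemize}[noitemsep,topsep=2pt,leftmargin=12pt]
\item There are $K$ kinds of days, in any order. Then $\K\le K$.
\item Jobs arrive independently with log-odds $\beta_n+\vartheta^t$ at step $n$, where the daily level $\vartheta^t\in\mathbb R$ is arbitrary. Each $h^t$ is a fixed law multiplied by a function of the number of arrivals, so $\K\le N+1$ by (ii).
\item The noise consists of independent bits with means $(1+\vartheta^t_n)/2$, where $\vartheta^t$ is any vector of the Euclidean unit ball. Then $\K\le\max_t\prod_n(1+(\vartheta^t_n)^2)<3$ by (iii) with $\nu$ uniform.
\end{itemize}

\textbf{Outline.} Section~\ref{sec:idea} explains the approach and Section~\ref{sec:alg} defines the algorithm. Sections~\ref{sec:reg} and~\ref{sec:lower} give the upper and lower bounds. The remaining proofs are in the appendix.

\section{Main idea}\label{sec:idea}

\textbf{A hypothetical learner with exponential memory.} Fix a policy $\pi$, a law $h$ and a linear loss with $\|\ell\|_{1,\infty}\le1$. For $h(w)>0$, let $Q_n(x,a,w)$ be the expectation of $\sum_{j\ge n}\ell_j(x_j,a_j)$ when $(x_n,a_n,\varepsilon_{1:n})=(x,a,w)$ and $\pi$ is followed afterwards. Define
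\begin{equation}\label{eq:adv}
V_n(x,w):=\sum_a\pi_n(a|x,w)Q_n(x,a,w),\qquad f_n(x,a,w):=\tfrac12\big(V_n(x,w)-Q_n(x,a,w)\big)\in[-1,1].
\end{equation}
We set $f_n=0$ where $h(w)=0$, and call $f$ the \emph{advantage} of $\pi$. The performance difference identity \cite{kl} takes the following form (Lemma~\ref{lem:pdl}): for every controller $\pi^*$,
\begin{equation}\label{eq:pdl}
\langle\ell,\mu^{\pi,h}-\mu^{\pi^*,h}\rangle=2\sum_{n,x,a}\big\langle b^{\pi^*}_n(x,a|\cdot),\,f_n(x,a,\cdot)\big\rangle_h .
\end{equation}
Since $b^{\pi^*}$ does not depend on $h$, a learner could run one regret minimizer at each $(n,x,w)$, with gains $h^t(w)f^t_n(x,\cdot,w)$. Its local regret would be of order $(\sum_th^t(w)^2)^{1/2}$, and the sum over $w$ is at most $\sqrt{\K T}$.

This learner stores more than $|\cE|^N$ numbers. Computing them on demand does not help. One entry requires simulations of all earlier policies, each simulated action requires further simulations, and the recursion can have depth $N$.

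\textbf{Only two kinds of tests matter.} Let $\B_\rho$ be the set of functions $b:\cE^n\to[-1,1]$ such that, for every $j\le n$, the matrix $(b(u,v))_{u\in\cE^j,v\in\cE^{n-j}}$ has rank at most $\rho$. A controller carries only $(x_j,a_j,\mathsf m_j)$ across step $j$, so $b_n^{\pi^*}(x,a|\cdot)\in\B_{DW}$ (Lemma~\ref{lem:rank}). The right side of~\eqref{eq:pdl} therefore barely changes if $f$ is replaced by a function $\tilde f$ with nearly the same correlations with $\B_{DW}$.

The analysis of regret matching uses two more facts about $f$: it is bounded, and it is orthogonal to the current regret vector at each $w$. We cannot preserve orthogonality at each $w$. It is enough, however, to preserve it in one weighted sum over $w$, which adds a single test function. A bounded $\tilde f$ that passes all these tests can be found in polynomial time. It can then be evaluated without simulation, which stops the recursion.

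\textbf{Regret decomposition.} As in MetaCURL, we start a black-box instance at each episode $s$ and mix the policies $\pi^{t,s}$ of the instances with weights $v^{t,s}$. Let $\hat\mu^{t,s}$ approximate $\mu^{\pi^{t,s},h^t}$ within $\alpha$ in $\|\cdot\|_{\infty,1}$, and let $\ell^t$ be a subgradient of $F^t$ at $\hat\mu^t:=\sum_sv^{t,s}\hat\mu^{t,s}$. The mixture has loss at most $F^t(\hat\mu^t)+\alpha$. By convexity, for $I=[s,s']$,
\begin{equation}\label{eq:decomp}
R_I\le2\alpha|I|+\underbrace{\sum_{t\in I}\langle\ell^t,\hat\mu^t-\hat\mu^{t,s}\rangle}_{R^{\rm meta}_I}+\underbrace{\sum_{t\in I}\langle\ell^t,\mu^{\pi^{t,s},h^t}-\mu^{\pi^{t,*},h^t}\rangle}_{R_I^{\text{black-box}}}.
\end{equation}

\section{RegimeCURL algorithm}\label{sec:alg}

We describe the algorithm for revealed laws. Its inputs are $T$, $W$ and a confidence level $\delta$. We set
\[
\rho:=DW,\qquad\alpha:=\frac1{NDT^{3/2}},\qquad\delta':=\frac{\delta}{2NDT^2}.
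\]

\subsection{Compressing a function of the noise}

An \emph{oracle} for $f$ takes any $w$ with $h(w)>0$ and returns a fresh random variable in $[-1,1]$ with mean $f(w)$. For the advantage~\eqref{eq:adv}, half the difference of two simulated returns is an oracle.

\begin{proposition}[Compression]\label{prop:comp}
There is a procedure \textsc{Compress} with the following properties. Its inputs are a law $h$ of the form~\eqref{eq:hmm}, an oracle for $f:\cE^n\to[-1,1]$, a routine evaluating $\theta:\cE^n\to[-1,1]$, an integer $\rho$, and $\alpha,\delta'\in(0,1]$. It uses $\mathrm{poly}(n,|\mathcal Z|,|\Xi|,\rho,1/\alpha,1/\delta')$ operations and calls, and returns $\tilde f:\cE^n\to[-1,1]$ such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item with probability at least $1-\delta'$, $|\langle f-\tilde f,b\rangle_h|\le\alpha$ for all $b\in\B_\rho\cup\{\theta\}$;
\item $\tilde f(w)$ is computed from $w$ and the single number $\theta(w)$ in $\mathrm{poly}(n,|\mathcal Z|,|\Xi|,\rho,1/\alpha)$ operations, with no call to the oracle.
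\end{enumerate}
\end{proposition}

The proof combines two existing techniques, for which we claim no novelty. The first is the left-to-right spectral truncation of tensor trains \cite{oseledets,cramer}, whose agnostic analysis for quantum states is due to Bakshi et al.\ \cite[Thm.~B.2]{bakshi}. The second is the boosting proof of the regularity lemma of Trevisan, Tulsiani and Vadhan \cite{ttv}. Appendix~\ref{app:comp} proves the exact statement that we need.

\subsection{Black-box algorithm: compressed regret matching}

Algorithm~\ref{alg:base} maintains nonnegative regret functions $G^t_n(x,a,\cdot)$ on $\cE^n$. They are never tabulated. The algorithm stores the laws $h^t$ and the outputs of \textsc{Compress}, and lines 5--8 define $G^t$ from these data.

\begin{algorithm}[ht]
\caption{Compressed regret matching, started at episode $s$}\label{alg:base}
\begin{algorithmic}[1]
\STATE Set $G^{s-1}_n\equiv0$ for all $n$
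\FOR{$t=s,\dots,T$}
\STATE Output $\pi^{t,s}_n(a|x,w)\propto G^{t-1}_n(x,a,w)$, or the uniform distribution if these all vanish
\STATE Receive $(\ell^t,h^t)$, and let $f^t$ be the advantage of $\pi^{t,s}$ for this pair
\STATE Let $\sigma^t(w):=\big(\sum_{t'=s}^th^{t'}(w)^2\big)^{1/2}$
\STATE For all $(n,x,a)$, let $\theta^t_n(x,a,w):=G^{t-1}_n(x,a,w)/\big(\sqrt T\,\sigma^t(w)\big)$
\STATE For all $(n,x,a)$, compute $\tilde f^t_n(x,a,\cdot):=\textsc{Compress}\big(h^t,f^t_n(x,a,\cdot),\theta^t_n(x,a,\cdot),\rho,\alpha,\delta'\big)$
\STATE For all $(n,x,a)$, let $G^t_n(x,a,w):=\max\big\{0,\;G^{t-1}_n(x,a,w)+h^t(w)\tilde f^t_n(x,a,w)\big\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The test $\theta^t$ takes values in $[0,1]$, because $0\le G^{t-1}_n(x,a,w)\le\sum_{t'=s}^{t-1}h^{t'}(w)\le\sqrt T\sigma^t(w)$.

\subsection{Meta-aggregation scheme}

Given weights $v^{t,s}$, the learner plays
\begin{equation}\label{eq:mix}
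\pi^t_n(a|x,w)\propto\sum_{s\le t}v^{t,s}\,b^{\pi^{t,s}}_n(x,a|w),
\end{equation}
again with the uniform distribution as a default. For a fixed $w$, the marginal of $b_n(\cdot|w)$ on $\X$ is the image of $b_{n-1}(\cdot|w_{1:n-1})$ under $g_n(\cdot,\cdot,w_n)$, and this map is linear. Induction on $n$ gives $b^{\pi^t}=\sum_sv^{t,s}b^{\pi^{t,s}}$. Hence $\mu^{\pi^t,h}=\sum_sv^{t,s}\mu^{\pi^{t,s},h}$ for \emph{every} law $h$. Unlike the aggregation in MetaCURL, \eqref{eq:mix} needs no forecast of the coming transitions. The weights in Algorithm~\ref{alg:meta} follow a standard sleeping-experts rule \cite{gsve,saol}.

\begin{algorithm}[ht]
\caption{RegimeCURL}\label{alg:meta}
\begin{algorithmic}[1]
\STATE For each interval $J\subseteq[T]$, set $\omega_J:=1$ and $\eta_J:=1/(2\sqrt{|J|})$
\FOR{$t=1,\dots,T$}
\STATE Start a new instance of Algorithm~\ref{alg:base}, and collect the policies $\pi^{t,s}$ for $s\le t$
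\STATE Set $v^{t,s}\propto\sum_{s'\ge t}\eta_{[s,s']}\,\omega_{[s,s']}$ with $\sum_{s\le t}v^{t,s}=1$, and play the policy~\eqref{eq:mix}
\STATE Receive $F^t$ and $h^t$
\STATE For $s\le t$, estimate $\mu^{\pi^{t,s},h^t}$ by empirical distributions $\hat\mu^{t,s}$ of simulated episodes, with error at most $\alpha$ in $\|\cdot\|_{\infty,1}$ and failure probability at most $\delta'$
\STATE Take a subgradient $\ell^t$ of $F^t$ at $\hat\mu^t=\sum_sv^{t,s}\hat\mu^{t,s}$, and send $(\ell^t,h^t)$ to all instances
\STATE For each $J=[s,s']\ni t$, multiply $\omega_J$ by $1+\eta_Jr^{t,s}$, where $r^{t,s}:=\frac12\langle\ell^t,\hat\mu^t-\hat\mu^{t,s}\rangle$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:time}
RegimeCURL runs in polynomial time.
\end{proposition}
\begin{proof}
To evaluate $G^t_n(x,a,w)$, compute the numbers $h^{t'}(w),\sigma^{t'},\theta^{t'},\tilde f^{t'},G^{t'}$ for $t'=s,\dots,t$ in this order. By Prop.~\ref{prop:comp}(b), they are needed only at the one argument $(n,x,a,w)$, and each round has a polynomial cost that does not depend on $t'$. So each $\pi^{t,s}$ is evaluated in polynomial time. The same holds for $\pi^t$, since $b_n^{\pi^{t,s}}(\cdot|w)$ follows from a forward recursion along $w$. A call to the oracle for $f^t$, or a simulated episode, takes $O(N)$ policy evaluations and conditional samples of the noise. Finally, there are at most $NDT^2$ calls to \textsc{Compress} and $T^2$ estimates $\hat\mu^{t,s}$, and each uses polynomially many simulations.
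\end{proof}

\section{Regret analysis}\label{sec:reg}

The bounds are expressed with
\[
\Gamma:=5+8\log T+8N\sqrt{D},\qquad m^*:=1+N(\Delta^{\pi^*}-1),\qquad\Psi:=\sqrt{T\min\{m^*\K,\;m^*+\Delta^h\}} .
\]
We call an interval $I$ \emph{calm} if $N\Delta^{\pi^*}_I\le1$.

\begin{theorem}[Main result]\label{thm:main}
Let $W\ge1$ and $\delta\in(0,1)$, and suppose that laws are revealed. RegimeCURL runs in polynomial time. With probability at least $1-\delta$, for all sequences $(\pi^{t,*})_t$ in $\Pi_W$ simultaneously,
\[
R_I\le\Gamma S_I\quad\text{for every calm interval }I,\qquad\text{and}\qquad R_{[T]}\le\Gamma\Psi .
\]
In particular, the regret against every fixed controller of $\Pi_W$ is at most $\Gamma\sqrt{\K T}$.
\end{theorem}

The memory $W$ and the size of the hidden Markov models affect the running time but do not appear in $\Gamma$. We bound the two terms of~\eqref{eq:decomp} on the event that all calls to \textsc{Compress} and all estimates $\hat\mu^{t,s}$ succeed. Each of them uses fresh randomness, so this event has probability at least $1-\delta$, also against an adaptive adversary.

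\subsection{Meta-algorithm analysis}

\begin{proposition}[Meta regret bound]\label{prop:meta}
For every interval $I$, $R^{\rm meta}_I\le(1+8\log T)\sqrt{|I|}$.
\end{proposition}
\begin{proof}
We have $|r^{t,s}|\le1$, so the weights stay positive. In episode $t$ their total changes by a multiple of $\sum_sv^{t,s}r^{t,s}=0$. Thus $\omega_I\le T^2$ at all times. For $I=[s,s']$, the inequality $\log(1+y)\ge y-y^2$ on $[-\frac12,\frac12]$ gives $\eta_I\sum_{t\in I}r^{t,s}\le2\log T+\frac14$. Multiply by $2/\eta_I=4\sqrt{|I|}$.
\end{proof}

\subsection{Black-box algorithm analysis}

\begin{proposition}[Black-box regret bound]\label{prop:base}
For every interval $I=[s,s']$ and all comparators in $\Pi_W$,
\[
R_I^{\text{black-box}}\le2+4N\sqrt D\,\big(1+N\Delta^{\pi^*}_I\big)\,S_I .
\]
\end{proposition}
\begin{proof}
Consider the instance started at $s$ and fix $n$. For $w\in\cE^n$, view $G^t(w)$, $\tilde f^t(w)$ and $b^t(w):=b_n^{\pi^{t,*}}(\cdot|w)$ as vectors of $\mathbb R^{\X\times\A}$. Since $h^t(w)$ is a sum over the continuations of $w$, the triangle inequality gives
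\begin{equation}\label{eq:marg}
\sum_{w\in\cE^n}\sigma^t(w)\le S_I\qquad\text{for }t\in I.
\end{equation}

\emph{The regret functions stay small.} Let $\Phi^t:=\sum_w\|G^t(w)\|_2^2/\sigma^t(w)$, with $\Phi^{s-1}=0$ and $\sigma^{s-1}=0$. Taking a positive part does not increase the norm, $\sigma^t$ is nondecreasing in $t$, and $\|\tilde f^t(w)\|_2^2\le D$. Expanding the square in line 8 of Algorithm~\ref{alg:base} thus gives
\[
\Phi^t\le\Phi^{t-1}+2\sqrt T\sum_{x,a}\big\langle\theta^t_n(x,a,\cdot),\tilde f^t_n(x,a,\cdot)\big\rangle_{h^t}+D\sum_w\frac{h^t(w)^2}{\sigma^t(w)} .
\]
Because $\pi^{t,s}_n(\cdot|x,w)$ is proportional to $G^{t-1}_n(x,\cdot,w)$, we have $\sum_a\theta^t_n(x,a,w)f^t_n(x,a,w)=0$ for all $(x,w)$. By Prop.~\ref{prop:comp}(a) for the test $\theta$, the middle term is at most $2\sqrt TD\alpha$. Moreover $h^t(w)^2/\sigma^t(w)\le2(\sigma^t(w)-\sigma^{t-1}(w))$. Summing over episodes and using~\eqref{eq:marg} and $S_I\ge1$, we get $\Phi^t\le2DT^{3/2}\alpha+2DS_I\le4DS_I$ for $t\in I$. By Cauchy--Schwarz,
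\begin{equation}\label{eq:G}
\sum_w\|G^t(w)\|_2\le\Big(\Phi^t\sum_w\sigma^t(w)\Big)^{1/2}\le2\sqrt D\,S_I .
\end{equation}

\emph{They dominate the regret.} Coordinatewise, $h^t(w)\tilde f^t(w)\le G^t(w)-G^{t-1}(w)$ and $b^t(w)\ge0$. Summation by parts gives
\begin{align*}
\sum_{t\in I}\sum_wh^t(w)\,b^t(w)\cdot\tilde f^t(w)
&\le\sum_wb^{s'}(w)\cdot G^{s'}(w)+\sum_{t=s}^{s'-1}\sum_w\big(b^t(w)-b^{t+1}(w)\big)\cdot G^t(w)\\
&\le2\sqrt D\,S_I\big(1+N\Delta^{\pi^*}_I\big).
\end{align*}
The last step uses~\eqref{eq:G}, $\|b^{s'}(w)\|_1=1$, and $\|b^t(w)-b^{t+1}(w)\|_1\le N\Delta^{\pi^*}_t$ from Lemma~\ref{lem:rank}. By the same lemma, each coordinate of $b^t$ belongs to $\B_\rho$. Replacing $\tilde f^t$ by $f^t$ on the left therefore costs at most $D\alpha|I|$. Sum over $n$, apply~\eqref{eq:pdl}, and note that $2ND\alpha|I|\le2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The running time is Prop.~\ref{prop:time}. Insert Props.~\ref{prop:meta} and~\ref{prop:base} in~\eqref{eq:decomp}. As $2\alpha|I|\le2$ and $1\le\sqrt{|I|}\le S_I$, we get $R_I\le\Gamma S_I$ for calm $I$.

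Now cut $[T]$ from left to right into maximal calm intervals $I_1,\dots,I_m$. Each interval but the last, together with the increment that follows it, carries a comparator variation larger than $1/N$. Hence $m\le m^*$. Prop.~\ref{prop:K}(v) gives $\sum_iS_{I_i}\le\sqrt{m\K T}$. Prop.~\ref{prop:K}(i) and Cauchy--Schwarz give $\sum_iS_{I_i}\le\sqrt{T(m+\Delta^h)}$. So
\begin{equation}\label{eq:part}
\textstyle\sum_{i=1}^mS_{I_i}\le\Psi,
\end{equation}
and the bound on $R_{[T]}$ follows.
\end{proof}

\subsection{Unknown noise laws}

When the laws are not revealed, we feed estimates of them to RegimeCURL. For linear losses these estimates need not be accurate. A product of empirical marginals is unbiased, and with only $N|\cE|$ samples it inflates $S_I$ by at most a constant factor in expectation. The proof is in Appendix~\ref{app:sample}.

\begin{theorem}\label{thm:sample}
With feedback from $M$ paths, there are polynomial-time learners with the following guarantees for every deterministic sequence of comparators in $\Pi_W$. They need no knowledge of $\K$, $\Delta^h$, $\Delta^h_\infty$ or $\Delta^{\pi^*}$.
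\begin{enumerate}[label=(\alph*),noitemsep]
\item For linear losses, with $B:=\lceil N|\cE|/M\rceil$,
\[
\E R_{[T]}\le2\Gamma\big(\sqrt B\,\Psi+N(B-1)\Delta^h\big).
\]
In particular $\E R_{[T]}\le2\Gamma\Psi$ as soon as $M\ge N|\cE|$.
\item For convex losses,
\[
\E R_{[T]}\le\Gamma\Psi+\tilde O\Big(1+\min\big\{\sqrt{\Delta^h_\infty T/M},\;T^{2/3}(\Delta^h/M)^{1/3}\big\}\Big).
\]
\end{enumerate}
\end{theorem}

For $M=1$, part (b) implies the rate of MetaCURL, with variation measured on the noise laws, because $\Delta^h\le2\Delta^h_\infty\le2T$. The minimum in (b) never exceeds $T/\sqrt M$, so it disappears for a large population however often the laws change.

\subsection{Unknown dynamics, and planning}

Two further consequences are proved in Appendix~\ref{app:cor}. The first treats the case that requires exploration.

\begin{corollary}[Unknown $g$]\label{cor:g}
Suppose that laws are revealed, the adversary is oblivious, and the maps $g_n$ are unknown. In each episode the learner sees the states, actions and noise of one agent. Then a polynomial-time learner achieves $\E R_{[T]}=\tilde O(\Psi)$ against every deterministic sequence in $\Pi_W$.
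\end{corollary}

\begin{corollary}[Robust planning]\label{cor:plan}
Let $(F_k,h_k)_{k\in[K]}$ be convex objectives and hidden Markov laws, and let $\beta,\delta\in(0,1)$. In time polynomial in the model sizes and in $K,W,1/\beta,1/\delta$, one can compute a policy $\pi$, executable in polynomial time, such that with probability at least $1-\delta$,
\[
\max_kF_k(\mu^{\pi,h_k})\le\min_{\pi^*\in\Pi_W}\max_kF_k(\mu^{\pi^*,h_k})+\beta .
\]
\end{corollary}

The case $K=1$ already covers a mixture of many latent models, and a hidden mode that changes during the episode. No observability or separation condition is needed.

\section{Lower bounds}\label{sec:lower}

We use the \emph{parity MDP}, a version of the construction of \cite{ay}. It has $\X=\A=\cE=\{0,1\}$, $(x_0,a_0)=(0,0)$ and $g_n(x,a,e)=x+ae\bmod2$.

Given a secret $a^\star\in\{0,1\}^d$, a \emph{noisy parity sample} is a pair $(w,y)$. Here $w$ is uniform on $\{0,1\}^d$, and $y=\zeta(-1)^{\langle a^\star,w\rangle}$ for an independent sign $\zeta$ of mean $1/2$. The \emph{LPN assumption} \cite{bfkl} states that, for a uniform secret, every polynomial-time test has advantage $o(1)$ in distinguishing polynomially many samples from uniform pairs. The \emph{sparse-secret LPN assumption} states the same for a uniform secret of weight $\lceil\log_2d\rceil$. Known algorithms for the latter problem, such as \cite{valiant}, take time $d^{\Omega(\log d)}$.

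\begin{theorem}\label{thm:lower}
Consider the parity MDP with linear losses and an oblivious adversary.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Fix any sequence of laws, and let $W$ be the number of paths in the union of their supports. For every learner there are losses and a fixed controller in $\Pi_W$ with $\E R_{[T]}\ge\sqrt{\K T/2}$.
\end{enumerate}
Let now $K,L\le T$ be polynomially bounded, efficiently computable functions of $N$. Fix a learner that runs in time polynomial in $N$. For all large $N$, the following hold with product laws and a fixed Markov comparator.
\begin{enumerate}[label=(\roman*),noitemsep,start=2]
\item Under the LPN assumption, some instance with $\K\le K$ and $\Delta^h\le2K$ forces $\E R_{[T]}\ge\sqrt{KT}/60$, even if the laws are revealed.
\item Under the sparse-secret LPN assumption, and with $M=1$, some instance with $\K\le2N$ and $\Delta^h\le2L$ forces $\E R_{[T]}\ge L/3$.
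\end{enumerate}
\end{theorem}

Part (i) shows that, among bounds that do not depend on $W$, Thm.~\ref{thm:main} is optimal up to the factor $\sqrt2\,\Gamma$ for each individual sequence of laws.

Parts (ii) and (iii) identify the price of efficiency. Take $2N\le K\le L\le T$, and consider instances of the parity MDP with $\K\le K$ and $\Delta^h\le2L$. Up to a factor $O(N^3)$, the best regret of a polynomial-time learner against a fixed Markov policy is
\[
\sqrt{KT}\quad\text{with revealed laws or }M\ge2N,\qquad\qquad\sqrt{KT}+L\quad\text{with }M=1 .
\]
Since $K$, $L$ and $T$ can be arbitrarily large powers of $N$, this determines their exponents. In contrast, exponential weights over the deterministic Markov policies, evaluated on the observed noise path, has regret $O(\sqrt{NT})$ on all these instances.

Finally, the policies must read the noise. The next statement transposes to our model the satisfiability reduction of \cite{steimle,lwj}.

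\begin{proposition}\label{prop:np}
Suppose that a polynomial-time learner, whose actions within an episode depend on the trajectory only through its states and actions, has expected regret $\mathrm{poly}(N,K)\,T^{1-c}$ for some $c>0$ against fixed Markov policies, on all instances with $|\X|=|\A|=2$, $|\cE|=3$ and at most $K$ revealed laws. Then $\mathrm{NP}=\mathrm{RP}$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\section{Conclusion, discussion, and future work}

When the noise is observed and its law can be seen in hindsight, an efficient learner pays for the diversity of the regimes and not for the frequency of their changes. The measure of diversity is $\K$, and the rate $\sqrt{\K T}$ is optimal in polynomial time under the LPN assumption. For linear losses and one trajectory per episode, the variation returns as an additive term, and its cause is computational.

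Our results have three limitations. The running time is a polynomial of high degree, so the algorithm establishes tractability and is not meant to be run as written. The noise alphabet is finite, and non-stationarity is measured on the noise law, which may vary more than the kernel does. For nonlinear objectives and few agents, an estimation term remains in Thm.~\ref{thm:sample}(b). We also do not know whether the product $\Delta^{\pi^*}\K$ is optimal for moving comparators. The gap between our two sampling results leaves one more question: \emph{how many trajectories per episode, between $2$ and $N|\cE|$, does an efficient learner need to reach the rate $\sqrt{\K T}$?}

\appendix

\section{Auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Prop.~\ref{prop:K}]
The quantity $S_I$ is the sum over $w$ of the Euclidean norms of the vectors $(h^t(w))_{t\in I}$. These vectors add up to the all-ones vector, so $S_I\ge\sqrt{|I|}$. The triangle inequality and $\|\cdot\|_2\le\|\cdot\|_1$ give (iv). Cauchy--Schwarz over the index $i$, for each $w$, gives (v). Cauchy--Schwarz over $w$ gives $S_{[T]}^2\le\sum_w\sum_th^t(w)^2/\nu(w)$, hence (iii).

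Let $H(w):=\max_{t\in I}h^t(w)$. Then
\[
S_I\le\sum_w\Big(H(w)\sum_{t\in I}h^t(w)\Big)^{1/2}\le\Big(|I|\sum_wH(w)\Big)^{1/2}.
\]
For $I=[s,s']$ we have $H\le h^s+\sum_{t=s}^{s'-1}|h^{t+1}-h^t|$, which completes (i). For (ii), choose among the $h^t$ a basis of their span with the largest absolute determinant, that is, a barycentric spanner \cite{ak}. By Cramer's rule, every $h^t$ has coordinates in $[-1,1]$ in this basis. So $H$ is at most the sum of the basis elements, and $\sum_wH(w)$ is at most the dimension.
\end{proof}

\begin{lemma}\label{lem:pdl}
Identity~\eqref{eq:pdl} holds for every controller $\pi^*$.
\end{lemma}
\begin{proof}
Run $\pi^*$ under $h$. Given the trajectory up to $(a_n,\mathsf m_n)$, the law of $\varepsilon_{n+1}$ is $h(\cdot|\varepsilon_{1:n})$, because the noise is independent of the initial pair and of the controller's randomization. With $V_{N+1}=0$, this gives
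\[
\E\,Q_n(x_n,a_n,\varepsilon_{1:n})=\E\,\ell_n(x_n,a_n)+\E\,V_{n+1}(x_{n+1},\varepsilon_{1:n+1}).
\]
The right side of~\eqref{eq:pdl} equals $\sum_n\E[V_n-Q_n]$, which telescopes to $\E V_1(x_1,\varepsilon_1)-\langle\ell,\mu^{\pi^*,h}\rangle$. The law of $(x_1,\varepsilon_1)$ does not depend on the policy, so $\E V_1(x_1,\varepsilon_1)=\langle\ell,\mu^{\pi,h}\rangle$.
\end{proof}

\begin{lemma}\label{lem:rank}
For $\pi^*\in\Pi_W$, each function $b_n^{\pi^*}(x,a|\cdot)$ belongs to $\B_{DW}$. Moreover, for every $w\in\cE^n$, $\|b_n^{\pi^{t,*}}(\cdot|w)-b_n^{\pi^{t+1,*}}(\cdot|w)\|_1\le n\Delta^{\pi^*}_t$.
\end{lemma}
\begin{proof}
On a fixed input, $(x_j,a_j,\mathsf m_j)_j$ is a Markov chain with $DW$ states, whose $j$th kernel depends on the input only through $w_j$. Conditioning on its state at time $j$ writes $b_n^{\pi^*}(x,a|u,v)$ as a sum of $DW$ products of a function of $u\in\cE^j$ and a function of $v$. For the second claim, replace the $n$ kernels of one chain by those of the other, one at a time. Stochastic kernels do not expand $\|\cdot\|_1$, so each replacement moves the final law by at most $\Delta^{\pi^*}_t$.
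\end{proof}

\section{Proof of Prop.~\ref{prop:comp}: compression}\label{app:comp}

We first find one explicit function that correlates with $f$ almost as well as any member of $\B_\rho$.

\begin{lemma}\label{lem:sweep}
Given $h$, an oracle for $f:\cE^n\to[-1,1]$, and $\rho,\alpha,\delta'$, one can compute in $\mathrm{poly}(n,|\mathcal Z|,|\Xi|,\rho,1/\alpha,1/\delta')$ operations and calls a function $\phi$ with $\|\phi\|_h\le1$ such that, with probability at least $1-\delta'$,
\[
\sup_{b\in\B_\rho}|\langle f,b\rangle_h|\le|\langle f,\phi\rangle_h|+\alpha .
\]
Evaluating $\phi$ takes $\mathrm{poly}(n,|\mathcal Z|,|\Xi|,\rho,1/\alpha)$ operations and no call to the oracle.
\end{lemma}
\begin{proof}
\emph{Construction for a product law.} Let $h=q_1\otimes\dots\otimes q_n$ on $\Xi^n$, and let $r:=\lceil3\rho n^2/\alpha^2\rceil$. We build subspaces $U_j\subseteq L^2(q_{1:j})$ of dimension at most $r$, with orthonormal bases, starting from $U_0=\mathbb R$.

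Given $U_{j-1}$, let $Y_j:=U_{j-1}\otimes L^2(q_j)$. It has an orthonormal basis $\psi_1,\dots,\psi_d$ with $d\le r|\Xi|$, formed by multiplying the basis of $U_{j-1}$ by the functions $\one\{u_j=e\}/\sqrt{q_j(e)}$ with $q_j(e)>0$. For independent $u,u'\sim q_{1:j}$ and $v\sim q_{j+1:n}$, define
\[
c_k(v):=\E_u[\psi_k(u)f(u,v)],\qquad\Sigma_{kl}:=\E_v[c_k(v)c_l(v)]=\E\big[\psi_k(u)\psi_l(u')f(u,v)f(u',v)\big].
\]
The matrix $\Sigma$ is positive semidefinite, with trace at most $1$ by Bessel's inequality. So its $(r+1)$th eigenvalue is at most $1/r$. For $j=n$ the suffix $v$ is empty and $\Sigma$ has rank at most one.

Two oracle calls give an unbiased estimate of $\Sigma$ whose entries have second moment at most $\E\psi_k^2\,\E\psi_l^2=1$. Average $\lceil nd^2r^2/\delta'\rceil$ such estimates and symmetrize to get $\hat\Sigma$. By Markov's inequality for the squared Frobenius norm, $\|\hat\Sigma-\Sigma\|_{\rm op}\le1/r$ with probability at least $1-\delta'/n$.

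For $j<n$, let $U_j\subseteq Y_j$ be spanned by the top $\min\{r,d\}$ eigenvectors of $\hat\Sigma$. For $j=n$, keep only the top eigenvector, and call the corresponding unit function $\phi$. By construction, $\phi(w)$ is a product of $n$ matrices of size at most $r\times r$, the $j$th of which depends only on $w_j$.

\emph{Analysis.} Assume that all $n$ estimates succeed. By Weyl's inequality, every discarded eigenvalue of $\hat\Sigma$ is at most $2/r$. Hence $y^\top\Sigma y\le3\|y\|_2^2/r$ whenever $y$ is the coordinate vector of an element of $Y_j\ominus U_j$.

Let $P_j$ be the orthogonal projection of $L^2(h)$ onto $U_j\otimes L^2(q_{j+1:n})$. Then $P_0$ is the identity, $P_nf=\langle f,\phi\rangle_h\phi$, and $P_{j-1}-P_j$ projects onto $(Y_j\ominus U_j)\otimes L^2(q_{j+1:n})$. Take unit functions $\chi(u)$ and $\chi'(v)$, and let $y$ be the coordinate vector of the projection of $\chi$ onto $Y_j\ominus U_j$. Then
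\[
\big|\langle(P_{j-1}-P_j)f,\chi\otimes\chi'\rangle_h\big|=\big|\E_v[\chi'(v)\,y^\top c(v)]\big|\le\sqrt{y^\top\Sigma y}\le\sqrt{3/r}.
\]
A function $b\in\B_\rho$ has a singular value decomposition $\sum_{i\le\rho}\lambda_i\,\chi_i\otimes\chi_i'$ across position $j$. Here $\sum_i\lambda_i^2=\|b\|_h^2\le1$, so $\sum_i\lambda_i\le\sqrt\rho$. Summing over $j$ gives $|\langle f-P_nf,b\rangle_h|\le n\sqrt{3\rho/r}\le\alpha$. Finally $|\langle P_nf,b\rangle_h|\le|\langle f,\phi\rangle_h|$.

\emph{Hidden Markov laws.} Let $o:\Xi^n\to\cE^n$ map the seeds in~\eqref{eq:hmm} to the noise path. If $b\in\B_\rho$, splitting according to the value of $z_j$ shows that $b\circ o$ has rank at most $\rho|\mathcal Z|$ across position $j$. Apply the product case to $f\circ o$ with this rank, and call the result $\phi_0$. Set $\phi(w):=\E[\phi_0(\xi)\mid o(\xi)=w]$, and $\phi(w):=0$ if $h(w)=0$. Then $\|\phi\|_h\le1$ by Jensen's inequality, and $\langle f,\phi\rangle_h=\langle f\circ o,\phi_0\rangle_q$.

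To evaluate $\phi$, write $\phi_0(\xi)=A_1(\xi_1)\cdots A_n(\xi_n)$. Starting from $p_0(z)=\one\{z=z_0\}$, compute the row vectors
\[
p_j(z')=\sum_{(z,\xi):\,\tau_j(z,\xi)=(z',w_j)}q_j(\xi)\,p_{j-1}(z)A_j(\xi).
\]
Then $\phi(w)=\sum_zp_n(z)/h(w)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:comp}]
Start from $\tilde f=0$ and repeat the following at most $\lfloor16/\alpha^2\rfloor+1$ times.
\begin{enumerate}[noitemsep]
\item Apply Lemma~\ref{lem:sweep} to $(f-\tilde f)/2$ with accuracy $\alpha/8$, and obtain $\phi$.
\item Estimate $\langle f-\tilde f,\psi\rangle_h$ within $\alpha/4$ for each $\psi\in\{\pm\phi,\pm\theta\}$.
\item If no estimate exceeds $\alpha/2$, stop. Otherwise, for a $\psi$ whose estimate does, replace $\tilde f$ by $\tilde f+\frac\alpha4\psi$ clipped to $[-1,1]$.
\end{enumerate}
The samples in step 2 have second moment at most $4$, so Chebyshev's inequality applies. With polynomial sample sizes, all steps succeed together with probability at least $1-\delta'$.

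On that event, each update has $\langle f-\tilde f,\psi\rangle_h\ge\alpha/4$ and $\|\psi\|_h\le1$. Clipping only moves a function closer to $f$, so $\|f-\tilde f\|_h^2$ drops by at least $\alpha^2/16$. It is initially at most $1$, so the loop ends through the stopping rule. At that point the correlations of $f-\tilde f$ with $\pm\theta$ and $\pm\phi$ are at most $3\alpha/4$. By step 1, its correlation with any $b\in\B_\rho$ is at most $3\alpha/4+\alpha/4$ in absolute value. This proves (a).

For (b), replay the updates at the point $w$. This takes $O(1/\alpha^2)$ evaluations of functions $\phi$, and the number $\theta(w)$.
\end{proof}

\section{Proof of Thm.~\ref{thm:sample}: unknown noise laws}\label{app:sample}

Fix the partition $(I_i)$ into calm intervals from~\eqref{eq:part}. For $r\le t$, let $\hat h^{t,r}_n$ be the empirical law of the $Mr$ values of $\varepsilon_n$ seen in episodes $t-r+1,\dots,t$. Its mean $\bar h^{t,r}_n$ satisfies
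\begin{equation}\label{eq:bias}
\|\bar h^{t,r}_n-h^t_n\|_1\le\Delta^h_{[t-r+1,t]} .
\end{equation}
We also use that the $L_1$ distance between two product laws is at most the sum of the distances between their factors, and that the regret of one episode is at most $2$.

\subsection{Linear losses}

Play arbitrarily in episodes $t<B$. Run $B$ independent copies of RegimeCURL with $\delta=1/T^2$. Episode $t\ge B$ is played by copy $t\bmod B$, which then receives $F^t$ and the law $\hat h^t:=\bigotimes_n\hat h^{t,B}_n$. Let $I_{ij}$ be the set of episodes of $I_i$ played by copy $j$. It is a calm interval on the clock of that copy. Thm.~\ref{thm:main} gives
\begin{equation}\label{eq:copies}
\E\sum_{t\ge B}\big[F^t(\mu^{\pi^t,\hat h^t})-F^t(\mu^{\pi^{t,*},\hat h^t})\big]\le\Gamma\sum_{i,j}\E S_{I_{ij}}(\hat h)+2 .
\end{equation}

\textbf{Bias.} The factors of $\hat h^t$ are independent, so $\E\hat h^t=\bar h^t:=\bigotimes_n\bar h^{t,B}_n$. The policy $\pi^t$ depends only on internal randomness and on the noise of episodes up to $t-B$. It is therefore independent of $\hat h^t$. By~\eqref{eq:factor}, the loss is linear in the law, so we may replace $\hat h^t$ by $\bar h^t$ on the left of~\eqref{eq:copies}. Replacing $\bar h^t$ by $h^t$ then costs at most $2\beta$, where by~\eqref{eq:bias}
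\[
\beta:=\sum_{t\ge B}\|\bar h^t-h^t\|_1\le N(B-1)\Delta^h .
\]

\textbf{Second moment.} Let $\kappa:=1/(2BM)$. The variable $\hat h^{t,B}_n(e)$ is an average of $BM$ independent indicators, so its variance is at most $2\kappa\,\bar h^{t,B}_n(e)$. Hence
\[
\big(\E\,\hat h^t(w)^2\big)^{1/2}\le\prod_n\big(\bar h^{t,B}_n(w_n)+\kappa\big)=\sum_{w'}C(w,w')\,\bar h^t(w'),\qquad C(w,w'):=\prod_n\big(\one\{w_n=w_n'\}+\kappa\big).
\]
The matrix $C$ is nonnegative and does not depend on $t$. Its columns sum to $(1+\kappa|\cE|)^N\le\exp(1/2)<1.65$. For any deterministic set $J$ of episodes, Jensen's inequality and the triangle inequality give
\[
\E S_J(\hat h)\le\sum_w\sum_{w'}C(w,w')\Big(\sum_{t\in J}\bar h^t(w')^2\Big)^{1/2}\le1.65\,S_J(\bar h).
\]

\textbf{Joining the results.} By Prop.~\ref{prop:K}(iv)--(v) and~\eqref{eq:part}, $\sum_{i,j}S_{I_{ij}}(\bar h)\le\sqrt B\,\Psi+\beta$. Therefore
\[
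\E R_{[T]}\le1.65\,\Gamma\big(\sqrt B\,\Psi+\beta\big)+2\beta+2(B-1)+2 .
\]
Since $\Gamma\ge13$ and $\Psi\ge1$, this implies (a). \qed

\subsection{Convex losses}

Run one copy of RegimeCURL with $\delta=1/T$. After episode $t$, give it the product law $\check h^t$ defined below. Let $\mathrm{Err}:=\sum_t\|\check h^t-h^t\|_1$. Thm.~\ref{thm:main} on each $I_i$, together with~\eqref{eq:factor}, Prop.~\ref{prop:K}(iv) and~\eqref{eq:part}, gives
\[
\E R_{[T]}\le\Gamma\Psi+(\Gamma+2)\,\E\,\mathrm{Err}+2 .
\]

We choose the window by Lepski's method, as in \cite{mu}. Let $c_r:=\sqrt{2\log(2^{|\cE|}NT^3)/(Mr)}$. By Hoeffding's inequality and a union bound over sign vectors, with probability at least $1-1/T$ we have $\|\hat h^{t,r}_n-\bar h^{t,r}_n\|_1\le c_r$ for all $n,t,r$. The complementary event adds at most $2$ to $\E\,\mathrm{Err}$. For each $(n,t)$, set $\check h^t_n:=\hat h_n^{t,\hat r}$, where $\hat r$ is the largest $r\le t$ such that $\|\hat h_n^{t,r}-\hat h_n^{t,r'}\|_1\le4c_{r'}$ for all $r'\le r$.

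Write $d_r:=\Delta^h_{[t-r+1,t]}$, and let $r^*$ be the largest $r\le t$ with $d_r\le c_r$. It exists because $d_1=0$. By~\eqref{eq:bias}, every $r'\le r^*$ has $\|\hat h^{t,r'}_n-h^t_n\|_1\le2c_{r'}$. So $r^*$ passes the test, $\hat r\ge r^*$, and $\|\check h^t_n-h^t_n\|_1\le6c_{r^*}$. If $r\le r^*$, then $c_{r^*}\le c_r$. If $r^*<r\le t$, then $c_{r^*}\le\sqrt2\,c_{r^*+1}\le\sqrt2\,d_r$. Consequently
\[
\|\check h^t_n-h^t_n\|_1\le9(c_r+d_r)\qquad\text{for every }r\le t .
\]
Take any partition of $[T]$ into $m$ intervals $J$ with $\Delta^h_J\le\lambda$, and let each window reach back to the start of its interval. This gives $\mathrm{Err}\le9N(2c_1\sqrt{mT}+\lambda T)$. One choice is $m=\Delta^h_\infty$ and $\lambda=0$. Another is the greedy partition with $\lambda=(\Delta^h/(MT))^{1/3}$, for which $m\le1+\Delta^h/\lambda$. These give the two terms of the minimum in (b). \qed

\section{Proofs of Cor.~\ref{cor:g} and Cor.~\ref{cor:plan}}\label{app:cor}

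\begin{proof}[Proof of Cor.~\ref{cor:g}]
We use an optimistic absorbing state, as in R-max \cite{rmax}. The table of the maps $g_n$ has $J:=ND|\cE|$ entries, and one visit reveals an entry. Form a surrogate model in which every unseen entry leads to a new absorbing state $\bot$. Extend all comparators to $\bot$ by one fixed rule, which leaves their variation unchanged. A policy for the surrogate is defined at every $(x,w)$, so it can be run in the true model.

Let $\mu$ and $\mu'$ be the distributions of the same policy or controller in the true and surrogate models. Let $u(\mu')$ be the mass of $\bot$ at step $N$, and let $P\mu'$ be obtained by moving the mass of $\bot$ to a fixed state at every step. The two trajectories can be coupled to agree until $\bot$ is reached, so $\|P\mu'-\mu\|_{\infty,1}\le2u(\mu')$. The convex function $\tilde F^t(\mu'):=F^t(P\mu')-2u(\mu')$ has subgradients of norm at most $3$, and
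\[
F^t(\mu)-4u(\mu')\le\tilde F^t(\mu')\le F^t(\mu).
\]
Run RegimeCURL on the surrogate with objectives $\tilde F^t/3$ and $\delta=1/T^2$. Restart it with the new surrogate after each episode that reveals an entry. For the played policy, $u(\mu')$ is the conditional probability of such a discovery, so these terms sum to at most $J$ in expectation.

The restarts refine the calm partition into at most $m^*+J$ intervals. Let $\Gamma'$ be the value of $\Gamma$ for $|\X|+1$ states. The argument for~\eqref{eq:part} yields
\[
\E R_{[T]}\le3\Gamma'\sqrt{T\min\{(m^*+J)\K,\;m^*+J+\Delta^h\}}+4J+6=\tilde O(\Psi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:plan}]
Choose a polynomial $T$ with $\Gamma\sqrt{K/T}\le\beta/3$, and run RegimeCURL with confidence level $\delta/2$. In episode $t$, estimate all the values $F_k(\mu^{\pi^t,h_k})$ within $\beta/3$ by simulation, with total failure probability $\delta/2$. Feed the algorithm the scenario $k_t$ with the largest estimate. Return the policy $\pi=\pi^t$ whose largest estimate is smallest. Since $\K\le K$, for every $\pi^*\in\Pi_W$,
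\[
\max_kF_k(\mu^{\pi,h_k})\le\frac1T\sum_tF_{k_t}(\mu^{\pi^t,h_{k_t}})+\frac{2\beta}3\le\frac1T\sum_tF_{k_t}(\mu^{\pi^*,h_{k_t}})+\beta\le\max_kF_k(\mu^{\pi^*,h_k})+\beta .\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

In each part of Thm.~\ref{thm:lower} we draw the instance at random before the interaction and bound the average regret from below. Some realization then satisfies the bound.

\begin{proof}[Proof of Thm.~\ref{thm:lower}(i)]
Let $F^t(\mu)=c^t\sum_{x,a}\mu_N(x,a)(-1)^a$, with independent uniform signs $c^t$. Every learner has expected loss $0$. At most $W$ prefixes of each length can occur, so a controller in $\Pi_W$ can remember the noise path and choose $a_N$ as any function of it. The best such controller has total loss $-\sum_w|\sum_tc^th^t(w)|$. Khinchin's inequality states that $\E|\sum_tc^ty_t|\ge\|y\|_2/\sqrt2$ for all $y\in\mathbb R^T$ \cite{szarek}. So the average regret is at least $S_{[T]}/\sqrt2$.
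\end{proof}

For the next two parts, let $d=N-1$, $\varepsilon_1=0$ and $w=\varepsilon_{2:N}$. The losses are $F^t(\mu)=-c^t\sum_{x,a}\mu_N(x,a)(-1)^x$ with $c^t\in\{-1,0,1\}$. The comparator plays $a_n=a^\star_n$ for $n\le d$, and reaches $x_N=\langle a^\star,w\rangle\bmod2$. We write $x_N^t$ for the final state of one run of $\pi^t$ under $h^t$.

\begin{proof}[Proof of Thm.~\ref{thm:lower}(ii)]
Let $H=\lfloor T/K\rfloor$ and $\gamma=1/(4\lceil\sqrt H\rceil)$. Given pairs $(w^k,y^k)_{k\in[K]}$, form $K$ blocks of $H$ episodes. In block $k$, the law is the Dirac mass at $w^k$ and the $c^t$ are independent signs of mean $\gamma y^k$. The remaining episodes keep the last law and have $c^t=0$. Thus $\K\le K$ and $\Delta^h\le2K$. Define
\[
Z:=\frac1{KH}\sum_{k=1}^K\ \sum_{t\in\text{block }k}y^k(-1)^{x^t_N}\in[-1,1].
\]
This variable can be sampled in polynomial time from the pairs, by simulating the learner.

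Suppose first that the pairs are uniform. During block $k$, the only information about $y^k$ comes from fewer than $H$ signs $c^t$. The Kullback--Leibler divergence between signs of means $\gamma$ and $-\gamma$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac83\gamma^2$. By Pinsker's inequality, $\E Z\le\sqrt{4H\gamma^2/3}\le1/\sqrt{12}<0.29$.

The test that accepts with probability $(1+Z)/2$ is efficient. So under the LPN assumption, noisy parity samples give $\E Z\le0.3$ for large $N$. With such samples the comparator has expected loss $-\gamma KH/2$. Given the pairs, $c^t$ is independent of $x_N^t$, so the learner has expected loss $-\gamma KH\,\E Z$. As $\gamma\ge1/(8\sqrt H)$ and $H\ge T/(2K)$, the average regret is at least $0.2\,\gamma KH\ge\sqrt{KT}/60$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}(iii)]
Draw $a^\star$ uniformly among the vectors of weight $\lceil\log_2d\rceil$. For each $t\le L$, draw fresh uniform bits on the support of $a^\star$. Let $h^t$ fix these coordinates of $w$ and be uniform on the others. Then $(-1)^{\langle a^\star,w\rangle}$ is constant under $h^t$. Let $c^t$ be this constant times an independent sign of mean $1/2$. After episode $L$, keep the last law and set $c^t=0$. There are at most $2d$ distinct laws, so $\K\le2N$. Also $\Delta^h\le2L$.

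The comparator has expected loss $-L/2$. The learner sees only the path $w^t\sim h^t$ and the sign $c^t$, and given $a^\star$ the pairs $(w^t,c^t)_{t\le L}$ are independent noisy parity samples. Given $h^t$, the path $w^t$ is independent of $(\pi^t,c^t)$. So the learner has expected loss $-L\,\E Z$, where $Z:=\frac1L\sum_{t\le L}c^t(-1)^{x_N^t}$ and $x^t_N$ is computed on the observed path.

Again $Z$ can be sampled efficiently from the pairs. If the pairs are uniform, then $c^t$ is independent of $x^t_N$ and $\E Z=0$. The assumption therefore gives $\E Z=o(1)$ on our instance. The average regret is $L(1/2-o(1))$, which is at least $L/3$ for large $N$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:np}]
Take a 3-CNF formula with $d$ variables and $K$ clauses, none of which repeats a variable. Let $N=d+1$, $\X=\A=\{0,1\}$, $\cE=\{0,1,*\}$, $x_0=0$ and $g_n(x,a,e)=\max\{x,\one\{a=e\}\}$. Each clause defines a deterministic noise path. In it, $\varepsilon_{i+1}$ is the value of variable $i$ that satisfies the clause if this variable occurs, and all other symbols are $*$. The loss is $\mathbb P(x_N=0)$, and each episode uses an independent uniform clause.

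Running a policy on the all-$*$ path produces a random assignment $(a_1,\dots,a_d)$. If the policy reads only states and actions, it behaves identically on any clause until the state becomes $1$. Its loss on that clause is thus the probability that the assignment violates it.

If the formula is satisfiable, some Markov policy has loss $0$. The expected regret is then at least $\frac1K\sum_t\mathbb P(\text{the assignment of }\pi^t\text{ is not satisfying})$. For a suitable polynomial $T$, the regret is at most $T/(2K)$. The assignment of a uniformly chosen episode then satisfies the formula with probability at least $1/2$.
\end{proof}

\end{document}
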